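# Computational Limits of Selective Inference for Change Point Detection in Multi-dimensional Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far an efficient algorithm can reduce the conditioning used in selective inference for multi-dimensional change points (CPs). Umezu and Takeuchi (2017) defined a selective $p$-value for CPs found by weighted rank aggregation, and made it computable by further conditioning on the signs and orderings of all CUSUM scores. We show that the complexity of their original $p$-value is decided by convexity. With independent dimensions, it can be approximated in polynomial time for every convex aggregation function. It is NP-hard to approximate for every non-convex one, including double CUSUM, even when the data contain one true CP that is located correctly. For double CUSUM we also bound all efficient tests: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, each valid polynomial-time test has selective power near or below its level on instances where the best valid test has power near one. Finally, we give matching upper and lower bounds for $\ell_1$- and top $K$-aggregation with correlated dimensions.

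## 1 Introduction

This paper concerns the cost of attaching a valid $p$-value to a change point (CP) detected in an $N$-dimensional sequence of length $T$. A typical example is a copy number study. Each dimension is a patient, different patients are independent, and neighbouring genome positions are correlated.

Umezu and Takeuchi (2017), hereafter UT, analyzed such data by *weighted rank aggregation* (WRAG). At each time the absolute CUSUM scores are sorted and combined, and the time with the largest combined score is reported. UT define a selective $p$-value conditional on this selection. The quantity they compute conditions on much more, including the signs and the ordering of the scores at every time. They remark that the number of such patterns makes it intractable to account for all of them, and that more powerful tests may exist.

Our goal is to determine how far this procedure can be improved in polynomial time. The number of patterns does not settle the question, since we find that it is no obstacle for convex aggregation functions. Our main result is that every non-convex WRAG function gives an NP-hard problem, for which enumerating the patterns is nearly optimal. We then show that, for double CUSUM, no other choice of statistic, conditioning event or sampler recovers the optimal selective power. Table 1 lists the bounds for the $p$-value.

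**Table 1.** Time needed to approximate the selective $p$-value, up to polynomial factors. Upper bounds are for rational weights, and lower bounds assume ETH.

| Aggregation | Independent dimensions | Correlated dimensions |
|---|---|---|
| $\ell_\infty$ | polynomial | polynomial |
| top $K$ | polynomial | $(2N)^K$, and not $N^{o(K)}$ |
| $\ell_1$ | polynomial | $2^N$, and not $2^{o(N)}$ |
| any non-convex function, $N$ fixed | $2^{O(T)}$, and not $2^{T^{1-\varepsilon}}$ | the same |

In §2 we set up the problem and review earlier work. The dichotomy and the power bound are stated in §3, and correlated dimensions are treated in §4. Examples and proofs are in the appendices.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\bar\Phi$ for the standard normal upper tail, and TV for total variation distance. A cone is a set closed under positive scaling. ETH is the randomized exponential time hypothesis. By the sparsification lemma (Impagliazzo et al., 2001), it implies that no randomized algorithm decides 3SAT with $n_0$ clauses in time $2^{o(n_0)}$.

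## 2 Problem Setup and Related Work

### 2.1 Problem Setup

Let $N\ge2$ and $Y\in\mathbb R^{N\times T}$, with $\mathrm{vec}(Y)\sim\mathrm N(\mathrm{vec}(M),\Xi\otimes\Sigma)$. The time covariance $\Xi$ and the dimension covariance $\Sigma$ are known and positive definite. The null hypothesis $\mathrm H_0$ is that all columns of $M$ are equal. The CUSUM score at $u\in[T-1]$ is $S(u)=Y\eta_u$, where
$$
\eta_u=\sqrt{\tfrac{u(T-u)}{T}}\,\Big(\tfrac1u\mathbf 1_u^\top,\,-\tfrac1{T-u}\mathbf 1_{T-u}^\top\Big)^\top .
$$
Put $H=(\eta_1,\dots,\eta_{T-1})$. Under $\mathrm H_0$, the matrix $S=YH$ is centered Gaussian with covariance $\Gamma\otimes\Sigma$, where $\Gamma=H^\top\Xi H$.

**Aggregation functions.** Let $\rho(x)$ list the absolute coordinates of $x\in\mathbb R^N$ in decreasing order. A WRAG function is
$$
F(x)=\max_k c_k^\top\rho(x),
$$
with at most $N-1$ distinct weight vectors $c_k$. We assume throughout that $F(x)>0$ for $x\ne0$. All four examples of UT satisfy this (Appendix A).

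**Selective $p$-values and tests.** Let $(\hat t,\hat k)$ maximize $c_k^\top\rho(S(u))$ over $(u,k)$, and let $\hat\theta$ be the maximum. For data with a unique maximizer $(t,k)$ and maximum $\theta$, the selective $p$-value defined in §3.2 of UT is
$$
p(Y)=\mathrm P_{\mathrm H_0}\big(\hat\theta>\theta\mid(\hat t,\hat k)=(t,k)\big).\tag{1}
$$
A test $\phi$ has *selective level* $\alpha$ if $\mathbb E_{\mathrm H_0}[\phi\mid\hat t,\hat k]\le\alpha$. This includes any test that is valid given a finer event, such as the test of UT.

**Computation.** Algorithms may be randomized, and inputs are rational numbers written in binary. Real random variables are read or produced to polynomially many digits. To *approximate* (1) means to return it within $1/3$ with probability at least $2/3$.

### 2.2 Related Work

**Conditioning on less.** UT build on the polyhedral lemma of Lee et al. (2016). Duy et al. (2020), Sugiyama et al. (2021) and Jewell et al. (2022) remove unnecessary discrete conditioning by searching along a line in the data space. They still condition on the component of the data independent of the tested contrast.

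Fithian et al. (2014) use Monte Carlo methods to avoid that last step. For CPs, Carrington and Fearnhead (2023) call the resulting $p$-value ideal, describe it as intractable, and construct a valid Monte Carlo substitute. He and Liu (2026) give samplers for randomized selection. We know of no earlier complexity lower bound for these ideal CP $p$-values or for the power of their efficient substitutes.

**Computational lower bounds.** The closest result is that of Bodirsky et al. (2012), who show that adding a semi-linear relation that is not essentially convex makes linear programming NP-hard. Their proof uses constants and coordinatewise equations to restrict the relation to a line. Neither is available here, because a time covariance acts identically on all $N$ coordinates. We must also control probabilities, since our selection events are always feasible.

Chandrasekaran et al. (2010) show that linear optimization over general star-shaped bodies is NP-hard. Hardt and Ullman (2014) prove cryptographic barriers to answering many adaptive queries, and Ma and Wu (2015) derive a testing gap from the planted clique hypothesis. Our use of label cover follows the list-decoding pattern of promise constraint satisfaction, as in Austrin et al. (2017).

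## 3 Complexity of Selective Inference for Multi-dimensional CP Detection

### 3.1 Convex Aggregation Functions

Every selection event here is a cone. We use the following standard facts, the last of which rests on the volume algorithm of Dyer et al. (1991).

**Lemma 1 (Gaussian laws on cones).** *Let $\omega\sim\mathrm N(0,\Omega)$ in $\mathbb R^D$ with $\Omega$ positive definite, and let $C$ be a cone of positive probability.*

*(a) Given $\omega\in C$, the variable $\omega^\top\Omega^{-1}\omega$ is $\chi^2_D$ and independent of the direction of $\omega$.*

*(b) If $(1-\zeta)\Omega\preceq\Omega'\preceq(1+\zeta)\Omega$ with $\zeta\le1/(8D)$, then replacing $\Omega$ by $\Omega'$ changes the conditional law by $O(\zeta D)$ in TV.*

*(c) Suppose $\Omega$ is rational and $C$ is a convex polyhedral cone with a polynomial-time separation oracle and rational inequalities of polynomial length. Then one can sample the conditional law within TV $\varepsilon$, and estimate $\mathrm P(C)$ within a factor $1\pm\varepsilon$ except with probability $\varepsilon'$. The time is polynomial in the input length, $1/\varepsilon$ and $\log(1/\varepsilon')$.*

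**Theorem 2.** *Let the weights be rational and part of the input. Set*

- *$W=1$ if $F$ is convex and $\Sigma=I_N$;*
- *$W$ equal to the number of distinct signed permutations of $c_k$ if $F$ is convex and $\Sigma$ is arbitrary;*
- *$W=(2^NN!)^{T-1}$ otherwise.*

*In time $W\cdot\mathrm{poly}(\text{input length},1/\varepsilon)$, one can sample the null law of $S$ given $(\hat t,\hat k)=(t,k)$ within TV $\varepsilon$, and compute $p(Y)$ within $\varepsilon$ with probability $1-\varepsilon$.*

The proof is in Appendix B.1. For convex $F$, the constraints at the unselected times are already convex, so their signs and orderings need not be fixed.

### 3.2 Non-convex Aggregation Functions

Our main theorem shows that any failure of convexity makes the problem hard.

**Theorem 3.** *Fix $N$ and a non-convex WRAG function $F$, and let $\Sigma=I_N$. A 3SAT formula with $n_0$ clauses can be mapped in polynomial time to a length $T=n_0^{1+o(1)}$ and a rational $\Xi$ of condition number $T^{O(1)}$ with the following property. There is a mean matrix $M$ with exactly one CP, at $T/2$, such that $Y$ drawn from the model satisfies, with probability $1-o(1)$,*
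$$
\hat t=T/2,\qquad
p(Y)=\begin{cases}1-o(1)&\text{if the formula is satisfiable},\\ o(1)&\text{otherwise.}\end{cases}
$$
*Approximating (1) is NP-hard. Under ETH it cannot be done in time $2^{T^{1-\varepsilon}}\mathrm{poly}(\text{input length})$ for any $\varepsilon>0$. These conclusions also hold if (1) conditions on $\hat t$ alone, or additionally on the signs and ordering at $\hat t$.*

The proof is in Appendix B.2. It designs $\Xi$ so that

- time $T/2$ can win with a score above a tiny noise level only if the formula is satisfiable;
- when this is possible, large scores carry almost all of the conditional null probability.

Theorems 2 and 3 together classify the WRAG functions.

**Corollary 4.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix a WRAG function $F$ with rational weights. Then (1) can be approximated in polynomial time if and only if $F$ is convex. The same equivalence holds when $\Sigma$ is restricted to $I_N$.*

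**Remark 5.** Suppose one fixes the pattern at $\hat t$ and also the nuisance component in the polyhedral lemma. The data then move along a line, on which the patterns change at most $N^2(T-1)$ times. The line searches of §2.2 therefore compute the union of intervals discussed in Remark 4 of UT in polynomial time. Theorem 3 shows that one cannot go on to drop the nuisance conditioning.

**Remark 6.** If $Y$ itself follows $\mathrm H_0$, rejection sampling needs at most $(T-1)(N-1)$ proposals per conditional draw, on average over $Y$. This is why the hard data in Theorem 3 contain a change.

### 3.3 Power Analysis

One might replace (1) by a different valid $p$-value of comparable power. We now rule this out for double CUSUM, already in dimension two.

Let $N=2$, $\Sigma=I_2$ and $t=T/2$. There is only one weight vector, so $\hat k$ is trivial. For $\Delta\in\mathbb Q^2\setminus\{0\}$, the mean $\Delta\eta_t^\top$ has one CP, at $t$. Define the *selective power at $\Delta$* as $\mathbb E[\phi\mid\hat t=t]$ under $M=\Pi\Delta\eta_t^\top$, averaged over the eight signed permutation matrices $\Pi$.

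**Theorem 7.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $F$ be double CUSUM with $N=2$ and $\Sigma=I_2$, and fix $\alpha\in(0,1)$. Let $\phi(Y,\Xi,\Delta)$ be a polynomial-time test with selective level $\alpha$ for every $(\Xi,\Delta)$. Then, for every $\varepsilon>0$, there are instances $(\Xi,\Delta)$ with arbitrarily large $T$ on which*

- *some test of selective level $\alpha$ has selective power at least $1-\varepsilon$;*
- *$\phi$ has selective power at most $\alpha+\varepsilon$.*

The proof is in Appendix B.3. The powerful test is easy to evaluate. The hard task is to determine whether it is valid for the given $\Xi$.

**Remark 8.** For a fixed convex $F$ with rational weights and $\Sigma=I_N$, there is no such gap. The sampler of Theorem 2 calibrates the conditional Neyman–Pearson test to a size slightly below $\alpha$. Since optimal power is concave in the size, the loss can be made arbitrarily small.

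Our lower bounds concern procedures that accept arbitrary known covariances, as that of UT does. The hard matrices $\Xi$ are constructed, and we make no claim about stationary noise. In Theorem 7, unlike Theorem 3, $\Xi$ is exponentially ill-conditioned and the selection event is rare under the alternative.

## 4 Extension to Correlated Dimensions

For convex $F$ and general $\Sigma$, Theorem 2 enumerates patterns at the selected time only. When $N$ grows, this remaining cost is optimal up to a constant in the exponent.

**Theorem 9.** *Let $N$ be part of the input, and let $\Sigma$ range over correlation matrices with eigenvalues in $[1/2,3/2]$. Assume ETH.*

*(a) For $\ell_1$-aggregation, (1) cannot be approximated in time $2^{o(N)}\mathrm{poly}(\text{input length})$.*

*(b) For top $K$-aggregation, (1) cannot be approximated in time $f(K)(\text{input length})^{o(K)}$ for any computable $f$.*

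The proof is in Appendix B.4.

## Appendix A. Examples of Aggregation Functions

**Top $K$, $\ell_\infty$ and $\ell_1$.** The function $\rho_1+\dots+\rho_K$ is a norm, and its weight vector has $2^K\binom NK$ signed permutations. The cases $K=1$ and $K=N$ are $\ell_\infty$- and $\ell_1$-aggregation.

**Double CUSUM.** The function of Cho (2016) is
$$
F(x)=\max_{k\in[N-1]}\Big\{\frac{k(2N-k)}{2N}\Big\}^{\varphi}\Big(\frac1k\sum_{j\le k}\rho_j(x)-\frac1{2N-k}\sum_{j>k}\rho_j(x)\Big).
$$
The term $k=N-1$ is positive for $x\neq0$. Every term gives $\rho_N$ a negative weight, so $F(1,\dots,1,0)>F(1,\dots,1,\pm1)$. Hence $F$ is non-convex for every $N\ge2$ and every $\varphi$.

## Appendix B. Proofs of Main Results

The following lemma lets us prescribe the law of $S$ directly.

**Lemma 10.** *(a) Every positive definite $\Gamma$ equals $H^\top\Xi H$ for an explicit $\Xi$ whose eigenvalues lie between $\min\{1,\lambda_{\min}(\Gamma)/T\}$ and $\max\{1,T\lambda_{\max}(\Gamma)\}$. Under this $\Xi$, the vector $Y\mathbf 1_T$ is independent of $S$.*

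*(b) Let $4\mid T$, $t=T/2$ and $M=\Delta\eta_t^\top$. Then $\mathbb ES(u)=r_u\Delta$, where $r_t=1$, $0<r_u\le1-1/T$ for $u\ne t$, and $r_u\le3^{-1/2}$ for $u\le T/4$.*

### B.1 Proof of Theorem 2

By Lemma 1(b), we may round $\Gamma$ to a rational matrix. Suppose the selection event is, up to null sets, a disjoint union of at most $W$ cones covered by Lemma 1(c). Estimate their probabilities, each with failure probability $\varepsilon/W$. Then pick a cone in proportion to the estimates and sample from it. The TV error is $O(\varepsilon)$.

An average over $\mathrm{poly}(1/\varepsilon)$ samples estimates (1). Finite precision suffices for comparing $\hat\theta$ with $\theta$, because by Lemma 1(a) $\hat\theta$ has an independent $\chi$-distributed factor.

For general $F$, fixing the signs and ordering at every time gives such a union. Cones with empty interior are discarded by linear programming.

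Now let $F$ be convex. Delete, again by linear programming, each weight vector that is nowhere the strict maximizer. This leaves $F$ unchanged by continuity. Each remaining $c_k$ is the gradient of $F$ at some $x^0$ with $x^0_1>\dots>x^0_N>0$. Convexity, homogeneity and symmetry then give $F(x)\ge\delta^\top x$ for every $x$ and every signed permutation $\delta$ of $c_k$.

Taking $x=x^0$ shows that $c_k$ is nonnegative and nonincreasing. Distinct remaining weight vectors are therefore not signed permutations of one another. Splitting according to the gradient of $F$ at $S(t)$ writes the selection event, up to null sets, as the disjoint union of
$$
C_\delta=\{S:\ F(S(u))\le\delta^\top S(t)\ \text{for all }u\in[T-1]\}
$$
over the signed permutations $\delta$ of $c_k$. Each $C_\delta$ is a convex polyhedral cone, and sorting provides a separation oracle.

If $\Sigma=I_N$, signed permutations of the dimensions preserve the null law and permute these cones transitively. It then suffices to sample one cone and apply a uniform signed permutation. ∎

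### B.2 Proof of Theorem 3

**A witness of non-convexity.** The closed set $\{F\le1\}$ is not convex, so it contains points $x,y$ with $c_0=F((x+y)/2)>1$. Choose a rational $c\in(1,c_0)$, and put $g_*=(x+y)/(2c_0)$ and $h_*=c(x-y)/(2c_0)$. Then
$$
F(cg_*\pm h_*)<F(g_*)=1.\tag{2}
$$
After perturbing $g_*$ and rescaling $F$, we may also assume that $g_*$ is rational, has distinct nonzero absolute coordinates, and has a unique maximizing weight vector $c_{k_*}$. Fix $a,b>0$ such that $F(x)\ge a\|x\|$ and $F$ is $b$-Lipschitz. Let $c'=(1+c)/2$.

**Label cover.** An instance of label cover is a bipartite graph with a map $\pi_e:[L]\to[L]$ on each edge $e=(v,v')$. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of $v$ to that of $v'$. The *value* is the largest fraction of edges that one labeling satisfies.

We use the following theorem of Moshkovitz and Raz (2010). For each fixed $\varepsilon_0>0$, there are a constant $L$ and a polynomial-time reduction from 3SAT to instances with $n=n_0^{1+o(1)}$ vertices and edges. Satisfiable formulas give value $1$, and unsatisfiable formulas give value below $\varepsilon_0$.

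Given vectors $g$ and $x_{v,l}$ in $\mathbb R^N$, one for each vertex $v$ and label $l$, define the *check vectors*
$$
cg+\sum_{l}s_lx_{v,l}\quad(v\text{ a vertex},\ s\in\{\pm1\}^L),\tag{3}
$$
$$
\Lambda\Big(x_{v',l'}-\sum_{l:\pi_e(l)=l'}x_{v,l}\Big)\quad(e=(v,v'),\ l'\in[L]).\tag{4}
$$

**Lemma 11.** *There is $\varepsilon_0>0$, depending only on $F$, and for each $L$ an integer $\Lambda$, with the following property. If $g\ne0$ and every check vector $X$ satisfies $F(X)\le c'F(g)$, then the instance has value at least $\varepsilon_0$.*

Fix this $\varepsilon_0$, then $L$, then $\Lambda$. All implied constants below depend only on $F$.

**Construction.** Put $q=\lceil\log n\rceil$ and $m=nq^9$. Let $T$ be four times the sum of $m$ and the number of check vectors. Set $t=T/2$ and $\sigma=T^{-2}$. Let $g$, the $x_{v,l}$ and the $z_u$ $(u\neq t)$ be independent $\mathrm N(0,I_N)$ vectors, collected in $\omega$. Define the null law of $S$ as follows.

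- $S(t)=g$.
- For each check vector $X$, one time $u\le T/4$ has $S(u)=X+\sigma z_u$.
- The other $m$ times $u\le T/4$, called *amplifiers*, have $S(u)=(1-q^{-2})g+z_u$.
- All remaining times have $S(u)=r_ug+\sigma z_u$.

All coefficients are scalars, so the covariance has the form $\Gamma\otimes I_N$, with $\operatorname{tr}\Gamma=O(T)$. Let $a_u\in[0,c]$ be the coefficient of $g$ in $S(u)$. For a unit vector $y$,
$$
y^\top\Gamma y\ge\Big(y_t+\sum_{u\ne t}a_uy_u\Big)^2+\sigma^2\sum_{u\ne t}y_u^2\ge\frac{\sigma^2}{16c^2T}.
$$
Indeed, if $\sum_{u\ne t}y_u^2<1/(16c^2T)$, the first square is at least $1/4$.

Lemma 10(a) now gives $\Xi$ of polynomial condition number. Rounding it to $O(\log T)$ digits changes every law below by $o(1)$, by Lemma 1(b). We may therefore work with the unrounded matrix.

**The observed data.** Take $M=qg_*\eta_t^\top$. With probability $1-o(1)$, all latent vectors have norm $O(\sqrt{\log T})=o(q)$. Then $S(t)=qg_*+o(q)$, while $F(S(u))\le q/\sqrt3+o(q)$ for $u\le T/4$. At the remaining times $S(u)=r_uS(t)+\sigma z_u$, whose score is below $F(S(t))$ by Lemma 10(b). Thus
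$$
(\hat t,\hat k)=(t,k_*),\qquad q/2\le\theta\le2q,\tag{5}
$$
and $S(t)$ has the signs and ordering of $g_*$. Let $A$ be any of the three corresponding conditioning events in the theorem. The probabilities below are under $\mathrm H_0$.

**Unsatisfiable formulas.** On $A$, every check vector satisfies $F(X)\le F(g)+b\sigma\|\omega\|$. Lemma 11 forces
$$
\hat\theta=F(g)\le b\sigma\|\omega\|/(c'-1).
$$
The event $A$ is a cone in $\omega$, which has dimension $O(T)$. Lemma 1(a) gives $\mathbb E[\hat\theta^2\mid A]=O(\sigma^2T)$. Hence $\mathrm P(\hat\theta>q/2\mid A)=o(1)$.

**Satisfiable formulas.** Let $l(v)$ be a labeling that satisfies all edges. Consider the event that, for all $v,l,u$,
$$
\|g-q^4g_*\|\le1,\qquad \big\|x_{v,l}-q^4h_*\,I\{l=l(v)\}\big\|\le1,\qquad\|z_u\|\le q .
$$
The conditions on the $z_u$ hold with probability $1-o(1)$. The others put $O(n)$ independent vectors in unit balls at distance $O(q^4)$ from the origin. So the event has probability at least $\exp(-O(nq^8))$.

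On this event $F(g)=q^4+O(1)$, and for large $n$ every other time has a smaller score:

- The vectors (3) equal $q^4(cg_*\pm h_*)+O(1)$, so (2) applies.
- The vectors (4) are $O(1)$.
- An amplifier has score at most $(1-q^{-2})F(g)+bq$.
- A remaining time has score at most $(1-1/T)F(g)+b\sigma q$.

Also, $g$ has the same pattern and maximizing weight vector as $g_*$. Thus $\mathrm P(A)\ge\exp(-O(nq^8))$.

Now fix $g$ with $0<F(g)\le2q$. If an amplifier has $\big\|z_u-g/\|g\|\big\|\le a/(2b)$, then
$$
F(S(u))\ge(1-q^{-2})F(g)+\frac{F(g)}{\|g\|}-\frac a2\ge F(g)-\frac2q+\frac a2>F(g).
$$
This happens independently for each amplifier, with a constant probability $\kappa>0$. Therefore
$$
\mathrm P(\hat\theta\le2q\mid A)\le(1-\kappa)^{nq^9}\exp(O(nq^8))=o(1).
$$

Together with (5), this proves the claim about $p(Y)$. The properties in (5), and the pattern at $t$, also hold for the deterministic input obtained by rounding $M$ to $O(\log T)$ digits. So approximation is NP-hard. Finally, $T^{1-\varepsilon}=o(n_0)$, which gives the ETH bound. ∎

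### B.3 Proof of Theorem 7

Rescale double CUSUM to $F=(3\rho_1-\rho_2)/2$. The axes and diagonals cut the plane into eight sectors. On each sector $F(x)=\delta^\top x$, where $\delta$ is a different signed permutation of $(3,1)/2$. Write $\nu(x)=\delta/\|\delta\|$. Distinct values of $\nu$ have inner product at most $4/5$.

**Lemma 12.** *Let $\beta>0$ be small and $c=\frac32(1-\beta)$. If $F(cg\pm h)\le F(g)=1$ for both signs and $g_1\ge|g_2|$, then*
$$
g=(2/3,0)+O(\beta),\qquad h=(0,s)+O(\beta)\quad\text{for some }s\in\{\pm1\}.
$$
*Conversely, $F(cg\pm h)\le F(g)$ whenever $g$ and $h$ are within $\beta/20$, coordinatewise, of $(2/3,0)$ and $(0,1-\beta)$.*

**Construction.** Deciding whether a hypergraph with edges of size two or three has a 2-coloring without a monochromatic edge is NP-complete (Lovász, 1973). Take an instance on $n$ vertices and add $n^4$ disjoint edges of size two on new vertices. The fraction $f$ of proper colorings is then $0$ for a non-colorable instance, and lies in $[2^{-n^4-n},2^{-n^4}]$ for a colorable one. Number the vertices from $2$, and write each edge as a triple $(i,i',i'')$, repeating a vertex if needed.

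Set $\beta=n^{-5}$, $c=\frac32(1-\beta)$, $J=n^{20}$ and $\sigma=2^{-n^{22}}$. Define $w$ by $\bar\Phi(w)=2^{-n^4-2n}$, so that $n^2\le w\le2n^2$ for large $n$. Let $\lambda$ be a rational within $n^{-3}$ of $w\sqrt5/2$.

Take independent $\mathrm N(0,I_2)$ vectors $g,\xi,h_0,\dots,h_J$ and $z_u$. For a sufficiently large $T=\mathrm{poly}(n)$ divisible by four, and $t=T/2$, define
$$
S(t)=g,\qquad S(1)=g+\sigma^2\{\lambda(g+h_0+h_1)-\xi\},\qquad S(u)=X(u)+\sigma z_u\ \text{ otherwise}.
$$
Here $X(u)$ runs through

- the vectors $cg\pm h_i$ for $0\le i\le J$;
- the vectors $\{h_i+h_{i'}+h_{i''}\pm(h_0+h_1)\}/6$ for all edges;
- the zero vector at all other times.

Each time $u\ne t$ has its own noise vector, so $\lambda_{\min}(\Gamma)\ge2^{-\mathrm{poly}(n)}$ as in B.2. Take $\Xi$ from Lemma 10(a), and set
$$
\Delta=\frac{\sigma^2n}{1-r_1}\cdot\frac{(3,1)^\top}{\sqrt{10}}.
$$
Rounding $\Xi$ and $\Delta$ to polynomially many digits changes the laws of $Y$ by at most $\sigma$ in TV.

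Let $\mathrm P_\mu$ be the law of the latent vectors when the mean of $\xi$ is changed to $\mu$. Write $\nu=\nu(g)$ and $V=\lambda\nu^\top(g+h_0+h_1)$. Let $B$ be the event that $F(cg\pm h_i)\le F(g)$ for all $i$, and let $C$ be the corresponding event for the edge vectors. We first analyze the idealized selection event
$$
E=B\cap C\cap\{\nu^\top\xi\ge V\}.
$$

**Step 1: the structure of $B$.** Put $s_i=\mathrm{sgn}(\nu^\top h_i)$ and $j=1+(s_0+s_1)/2\in\{0,1,2\}$. By Lemma 12, on $B$ an edge vector has score
$$
F(g)\big\{|s_i+s_{i'}+s_{i''}\pm(s_0+s_1)|/4+O(\beta)\big\}.
$$
So $C$ always holds when $j=1$. When $j\ne1$, it holds exactly when $(s_i)$ is a proper coloring.

On $B$ we also have $\|g\|^2+\sum_i\|h_i\|^2=JF(g)^2(1+O(\beta))$. By Lemma 1(a), the left side is conditionally $\chi^2_{2J+4}$. Hence, for a suitable constant, the event $G=\{F(g)=\sqrt2+O(n^{-5})\}$ has conditional probability at least $1-e^{-n^9}$. Since $\delta^\top g=F(g)$ and $\delta^\top h_i=F(g)(s_i/2+O(\beta))$, on $B\cap G$ we have
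$$
V=wj+O(n^{-3}).
$$

Both $B$ and $G$ are invariant under negating any single $h_i$, and under a common signed permutation of all vectors. Given $B\cap G$, the signs $s_i$ and the direction $\nu$ are therefore independent and uniform. The derivative of $\log\bar\Phi$ is $O(n^2)$ on $[0,3n^2]$. It follows that, for $\|\mu\|\le n$ and each of the eight directions $\nu'$,
$$
\mathrm P_\mu(E,\ j=1,\ \nu=\nu'\mid B)=\big(\tfrac1{16}+o(1)\big)\bar\Phi(w-\mu^\top\nu').\tag{6}
$$

**Step 2: the null law.** Let $Q=\mathrm P_0(\,\cdot\mid E,\ j=1)$. For a non-colorable instance, $\mathrm P_0(\,\cdot\mid E)=Q$. For a colorable instance,
$$
\mathrm P_0(E,\ j=0\mid B)\ge\big(\tfrac18-o(1)\big)f\ge2^n\bar\Phi(w)/9,
$$
so (6) gives $\mathrm P_0(j=1\mid E)=o(1)$.

The law $Q$ can be sampled in polynomial time. Fix the sector of $g$ and the signs $s_i$, with $s_0=-s_1$. By Lemma 12, fixing $s_i$ amounts to fixing the quadrants of $cg\pm h_i$. On each quadrant $F$ is a maximum of two linear forms, so the resulting part of $E$ is a rational convex polyhedral cone. These cones have equal probability, by the symmetries above and the exchange of $h_0$ with $h_1$. Choose one uniformly and apply Lemma 1(c).

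**Step 3: the alternative laws.** Fix one of the eight directions $\nu_0$ and let $\mu=n\nu_0$. We use
$$
\bar\Phi(x-y)\ge e^{xy-y^2/2}\,\bar\Phi(x)\qquad(y\ge0),\tag{7}
$$
which follows by shifting the variable of integration.

By (6), the event $E\cap\{j=1,\nu=\nu_0\}$ has probability of order $\bar\Phi(w-n)$ given $B$. The rest of $E$ has probability
$$
O\big(\bar\Phi(w-4n/5)\big)+O(f),\qquad f\le2^{2n}\bar\Phi(w).
$$
By (7), this is negligible in comparison.

The same inequality shows that the event
$$
E\cap G\cap\{j=1,\ \nu=\nu_0,\ \nu_0^\top\xi\le w+n^{-3/2}\}
$$
has probability $1-o(1)$ under both $\mathrm P_\mu(\,\cdot\mid E)$ and $Q(\,\cdot\mid\nu=\nu_0)$. On this event the likelihood ratio $\exp(n\nu_0^\top\xi-n^2/2)$ is constant up to a factor $1+O(n^{-1/2})$. The two laws are thus within $o(1)$ in TV.

Since $\nu$ is uniform under $Q$, the average of the eight laws $\mathrm P_{n\nu_0}(\,\cdot\mid E)$ is within $o(1)$ of $Q$. This holds for every instance, colorable or not.

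**Step 4: return to the actual model.** The converse in Lemma 12 gives $\mathrm P(B)\ge\exp(-O(J\log n))$. By (6), $\mathrm P_\mu(E)\ge2^{-n^{21}}$ for $\|\mu\|\le n$. Unconditional errors of size $\mathrm{poly}(n)\sqrt\sigma$ therefore remain $o(1)$ after conditioning.

Outside an event of probability $\mathrm{poly}(n)\sqrt\sigma$, the following hold:

- All latent vectors have norm at most $\sigma^{-1/4}$.
- The vector $g$ is at distance at least $\sqrt\sigma$ from the sector boundaries.
- $|F(X(u))-F(g)|\ge\sqrt\sigma$ for all $u$.

For the last claim, each difference equals one of at most 64 Gaussian linear forms, whose variances are bounded below by a constant. Under these three conditions the noise $\sigma z_u$ changes no comparison with $F(g)$. Also $S(1)$ lies in the sector of $g$, so $F(S(1))\le F(g)$ is equivalent to $\nu^\top\xi\ge V$. Hence $E$ coincides there with $\{\hat t=t\}$.

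Next, the mean $\Pi\Delta\eta_t^\top$ adds $r_u\Pi\Delta$ to each $S(u)$. The same effect is obtained by shifting $g$ by $\Pi\Delta$, each $z_u$ by $O(\|\Delta\|/\sigma)$, and $\xi$ by $n\nu_0+\lambda\Pi\Delta$, where $\nu_0=\Pi(3,1)^\top/\sqrt{10}$. Apart from $n\nu_0$, these shifts have total norm $\mathrm{poly}(n)\sigma$, which bounds their effect in TV.

Steps 2 and 3 thus describe the actual laws of $S$ given $\hat t=t$, up to $o(1)$. The matrix $Y$ is determined by $S$ and the independent vector $Y\mathbf 1_T$. That vector has the same law under $M=O$ and under all eight alternatives.

**Step 5: conclusion.** Let $\hat h_i$ be half the difference of the two columns built from $cg\pm h_i$. Consider the test that rejects when $\hat t=t$ and $\|\hat h_0+\hat h_1\|<F(S(t))$. By Lemma 12, it rejects exactly when $j=1$, up to conditional probability $o(1)$. On colorable instances it has selective level $o(1)$ and selective power $1-o(1)$.

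Suppose $\phi$ had selective power above $\alpha+\varepsilon$ on all large colorable instances. Run $\phi$ on data generated from $Q$. On colorable instances it rejects with probability at least $\alpha+\varepsilon-o(1)$, by Step 3. On the others it rejects with probability at most $\alpha+o(1)$, by Step 2 and validity. Repetition would decide colorability in randomized polynomial time, contradicting $\mathrm{NP}\not\subseteq\mathrm{BPP}$. ∎

### B.4 Proof of Theorem 9

Let $v^2=\max_\delta\delta^\top\Sigma\delta$, where $\delta$ ranges over the at most $3^N$ signed permutations of the weight vector. Let $A$ be the adjacency matrix of a graph on $N$ vertices with $e$ edges. We use two classical encodings.

- For $\ell_1$-aggregation, take $\Sigma=I-A/(2N)$. Then $v^2=N+(2\,\mathrm{maxcut}-e)/N$.
- For top $K$-aggregation, take $\Sigma=I+A/(2N)$. Then $v^2=K+\binom K2/N$ if there is a $K$-clique, and $v^2$ is smaller by at least $1/N$ otherwise.

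Under ETH, Max-Cut has no $2^{o(N)}$ algorithm, by the standard linear-size reduction through not-all-equal 3SAT. Likewise $K$-Clique has no $f(K)N^{o(K)}$ algorithm (Chen et al., 2006). It therefore suffices to use (1) to distinguish $v^2\ge v_0^2$ from $v^2\le v_0^2-1/N$, for the given threshold $v_0^2$.

Put $T=N^{13}+2$, $m=N(T-2)=N^{14}$, $\lambda=Nm$ and $\Gamma=\mathrm{diag}(1,\lambda^2,\dots,\lambda^2)$. Lemmas 10(a) and 1(b) supply a rational $\Xi$. Write $R=F(S(1))$.

The body $\{z:F(\Sigma^{1/2}z)\le1\}$ lies in the ball of radius $\sqrt{2N}$. Hence $\mathrm P(R\le y)$ equals a constant times $y^N$, times a factor in $[e^{-Ny^2},1]$. It follows that $\mathrm P(\hat t=1\mid R)$ is proportional to an increasing function $\psi(R)$ with
$$
R^me^{-mR^2/\lambda^2}\le\psi(R)\le R^m .
$$
Also $\bar\Phi(y)\le\mathrm P(R\ge vy)\le3^Ne^{-y^2/2}$ for $y\ge0$.

Set $Z=v^mm^{m/2}e^{-m/2}$. Taking $y=\sqrt m$ gives $\mathbb E\psi(R)\ge Z/O(\sqrt m)$. For an integer $j\ge0$, the inequality $\log x\le x-1$ gives
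$$
\mathbb E\big[\psi(R);\ j\le R/v<j+1\big]\le3^Nv^m(j+1)^me^{-j^2/2}\le3^NZ\,e^{\sqrt m-(j-\sqrt m)^2/2}.
$$
Summing over $|j-\sqrt m|\ge N^4-1$, we obtain
$$
\mathrm P\big(|R/v-\sqrt m|>N^4\mid\hat t=1\big)\le\exp\big(O(N^7)-N^8/4\big)=o(1).
$$
So $\hat\theta^2/m=v^2+O(N^{-2})$ with conditional probability $1-o(1)$.

Let the observed $Y$ have a single nonzero entry, in position $(1,1)$. Then $\hat t=1$, and a suitable rational entry gives $\theta^2/m=v_0^2-1/(2N)+O(N^{-2})$. The $p$-value is $1-o(1)$ if $v^2\ge v_0^2$, and $o(1)$ in the other case. ∎

## Appendix C. Proofs of Lemmas

### C.1 Proof of Lemma 1

Part (a) follows from polar coordinates after whitening.

For (b), assume $\Omega=I$. The new conditional law has density proportional to $e^{U}$ with respect to the old one, where $|U|\le\zeta\|\omega\|^2$. By (a),
$$
\mathbb E\big[|e^U-1|\ \big|\ C\big]\le(1-2\zeta)^{-D/2}-1=O(\zeta D),
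$$
which bounds the TV distance up to a constant.

For (c), let $\mathcal B=\{x:x^\top\Omega^{-1}x\le1\}$. Then $\mathrm P(C)=\mathrm{vol}(C\cap\mathcal B)/\mathrm{vol}(\mathcal B)$, and the direction of $\omega$ given $C$ is that of a uniform point in $C\cap\mathcal B$. The ellipsoid method finds a ball of radius $2^{-\mathrm{poly}}$ inside this body (Grötschel et al., 1988). For a convex body given by a membership oracle with inner and outer balls, Dyer et al. (1991) give polynomial-time almost uniform sampling and relative volume approximation. An independent $\chi_D$ radius completes the sample. ∎

### C.2 Proof of Lemma 10

The columns of $H$ are unit vectors orthogonal to $\mathbf 1_T$, so its largest singular value is at most $\sqrt T$. Taking differences of consecutive rows is an operation of norm at most $2$. It turns $H$ into the diagonal matrix with entries $\{T/(u(T-u))\}^{1/2}\ge2/\sqrt T$. Hence the smallest singular value of $H$ is at least $1/\sqrt T$.

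With $H^+=(H^\top H)^{-1}H^\top$, the matrix
$$
\Xi=(H^+)^\top\Gamma H^++\mathbf 1_T\mathbf 1_T^\top/T
$$
has all the properties in (a).

For (b), direct computation gives $r_u=\eta_u^\top\eta_t=\{u/(T-u)\}^{1/2}$ for $u\le t$, and $r_{T-u}=r_u$. For $u\ne t$ we have $r_u^2\le1-4/(T+2)$, so $r_u\le1-1/T$. ∎

### C.3 Proof of Lemma 11

Scale so that $F(g)=1$, and put
$$
d=\frac{c-c'}b,\qquad R=\frac{Nc'}a,\qquad\tau=\frac{d^2}{9R},\qquad\varepsilon_0=\Big(\frac\tau R\Big)^2,\qquad\Lambda=\Big\lceil\frac{2Lc'}{ad}\Big\rceil .
$$
Let $h=\sum_ls_lx_{v,l}$ be any signed sum at a vertex $v$. We have $F(cg)=c$ and $F(cg\pm h)\le c'$, so
$$
d\le\|h\|\le c'/a.\tag{8}
$$
Choosing the signs to match one coordinate at a time gives $\sum_l\|x_{v,l}\|\le R$. Call $l$ *heavy* at $v$ if $\|x_{v,l}\|>\tau$, and *light* otherwise. Each vertex has at most $R/\tau$ heavy labels.

We claim that each edge $e=(v,v')$ maps some heavy label at $v$ to a heavy label at $v'$. Suppose not, and let $I$ be the set of light labels at $v'$. Then all the vectors
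$$
x_{v',l'}\ \ (l'\in I),\qquad x_{v,l}\ \ (\pi_e(l)\notin I)
$$
have norm at most $\tau$, and their norms sum to at most $2R$. With independent random signs, their sum has expected squared norm at most $2R\tau<d^2/4$. Fix signs for which the sum has norm below $d/2$.

Now replace each $x_{v',l'}$ with $l'\in I$ by $\sum_{l:\pi_e(l)=l'}x_{v,l}$. By the bound on (4), this changes the sum by at most $Lc'/(a\Lambda)\le d/2$. The result is a signed sum of all the $x_{v,l}$ with norm below $d$. This contradicts (8) and proves the claim.

Give each vertex on an edge an independent, uniformly chosen heavy label. Every edge is satisfied with probability at least $(\tau/R)^2=\varepsilon_0$, so the value is at least $\varepsilon_0$. ∎

### C.4 Proof of Lemma 12

Put $y=cg$. From $F(y)=c$ we get $y_1=1-\beta+|y_2|/3$. Since $F\ge\|\cdot\|_\infty$, both points $y\pm h$ lie in $[-1,1]^2$. Thus $|h_1|\le\beta$, $|y_2|\le3\beta$ and $|h_2|\le1$.

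One of the points $x=y\pm h$ has $x_1\ge1-\beta$. For that point, $(3x_1-|x_2|)/2\le F(x)\le1$ gives $|x_2|\ge1-3\beta$. Hence $|h_2|\ge1-6\beta$, which proves the first claim.

For the converse, $F$ is 2-Lipschitz in the maximum norm. At the stated center, $F(g)=1$ and $F(cg\pm h)=1-\beta$. Throughout the box we therefore have
$$
F(cg\pm h)\le1-3\beta/4<1-\beta/10\le F(g).\qquad∎
$$
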